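# Sharp Bounds from Factorial Experiments under Unrestricted Confounding: A Graphical Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A factorial experiment does not in general identify the effect of one treatment when the others keep their natural values, so that effect has to be bounded. The standard computation enumerates principal strata, whose number can be exponential in the size of the data tables. This paper determines when that cost can be avoided, for finite-valued variables on a known causal graph with unrestricted confounding, and for any collection of factorial experiments and observational data.

The answer depends on one pattern, called a *bridge*, in the graph and the list of experiments. Without a bridge, an explicit linear system describes all data that the model can generate, and sharp bounds take time polynomial in the number of table cells. With a bridge, as the numbers of levels grow, checking the data against the graph is NP-complete and bounding an arm that was not run is NP-hard. In one four-variable graph, it is NP-hard even to approximate the sharp bound on a single-treatment effect from complete, valid data. For a binary focal treatment, a minimum-cut formula gives the sharp bounds from observational data and a factorial experiment on all treatments.

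## 1 Introduction

Factorial experiments let researchers study many treatments with one sample. A policy, however, usually sets one treatment and leaves the rest to take their course. Duarte (2024) showed that the effect of such a policy is not identified by factorial data, even when observational data are added. He derived sharp bounds for two binary treatments that do not cause each other and a binary outcome, and referred larger problems to a general solver. That solver works with principal strata. With ten binary treatments and a binary outcome there are more than $2^{1024}$ strata, although the observational table has only 2,048 cells.

Consider a hospital trial that randomizes the doses of two drugs, $A$ and $B$. Physicians then choose a care plan $M$, and survival $Y$ is recorded. Hospital records are also available, and the question is the effect of setting $A$ alone. If the drugs may affect survival directly, the results below give the sharp bounds in polynomial time. If they are assumed to act only through $M$, the bounds are NP-hard to approximate as the numbers of doses and care plans grow. The list of experiments matters too: two experiments can each be easy to analyze and be hard in combination.

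This paper finds the exact boundary for finite-valued variables under unrestricted confounding. Every pair of a graph and a list of experiments either has a bridge or has none. In the second case I give a linear program for the sharp bounds whose size is polynomial in the number of table cells. In the first case, unless P = NP, no polynomial algorithm can check the data or bound every arm that was not run.

Linear programming over strata goes back to Balke and Pearl (1997) and was automated by Sachs et al. (2023) and Duarte et al. (2024). Sachs et al. (2026) use strata to derive complete constraints. Shridharan and Iyengar (2023) prune such programs and solve special observational cases in closed form. Alvarez and Ferrando (2026) bound dynamic regimes from observational data.

The closest positive results are two papers from 2006. Kang and Tian give necessary inclusion–exclusion inequalities between experiments. Tian, Kang and Pearl characterize the full collection of interventional distributions when the graph is unspecified. The system in Section 3.1 builds on their idea, and is proved complete for a given graph and any bridge-free design.

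On the negative side, Pitowsky (1991) proved hardness for correlation polytopes, which underlie the shortest parallel bridge defined below. Zaffalon et al. (2024) prove hardness of causal bounds when the graph grows. The contrast between nested and non-nested information is familiar from team decision theory (Ho and Chu, 1972; Papadimitriou and Tsitsiklis, 1986). To my knowledge, no earlier work classifies all graphs and collections of experiments.

Section 2 states the dichotomy. Section 3 derives the bounds and a sensitivity analysis, and Section 4 works through an example. Proofs are in the supplementary material.

## 2 Extrapolation problem

### 2.1 Setting

Let $G$ be a directed acyclic graph on a set $V$ of recorded variables. Each $v\in V$ has a finite set $\mathcal X_v$ of at least two levels. Write $\mathcal X_S=\prod_{v\in S}\mathcal X_v$, $\mathcal X=\mathcal X_V$ and $N=|\mathcal X|$.

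A unit's *type*, or principal stratum, is a list $f$ of functions $f_v:\mathcal X_{\mathrm{pa}(v)}\to\mathcal X_v$. A *model* is any probability distribution on types, so confounding is unrestricted. For a given type, a configuration $x$ *solves* $C\subseteq V$ if
$$x_v=f_v(x_{\mathrm{pa}(v)})\quad\text{for all }v\in C.$$

An *experiment* is described by its nonempty *free set* $C$, the variables it does not randomize. An *arm* assigns levels to $V\setminus C$. A unit's *response* in that arm is the unique $x$ with those levels that solves $C$. The experiment's *table*,
$$p_C(x)=\Pr(x\text{ solves }C),$$
lists the response distribution in each arm. Observational data correspond to $C=V$. A *design* is a graph together with a family $\mathcal C$ of free sets.

I consider two tasks. In both, the levels are part of the input and all numbers are rational.

- **Fit.** Given the tables of all $C\in\mathcal C$, decide whether some model generates them.
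- **Bound.** The input consists of the response distributions in some or all arms of the design, known to come from a model. It also includes two arbitrary target arms, with responses $X^1,X^2$, and functions $g_1,g_2$ on $\mathcal X$. Compute the minimum and maximum of $\mathbb E[g_1(X^1)+g_2(X^2)]$ over all models that generate the data.

The single-treatment effect $\mathrm{ATE}=\mathbb E(Y_a-Y_{a'})$ is a case of Bound. The target arms set only $A$, and the functions are $x_Y$ and $-x_Y$.

### 2.2 Dichotomy result

**Definition.** A *bridge* consists of variables $s,t,u,w$ with
$$s\to u,\qquad t\to w,\qquad s\not\to w,\qquad t\not\to u,$$
a sequence $u=m_0,m_1,\dots,m_\ell=w$, and free sets $C_1,\dots,C_\ell\in\mathcal C$ such that:

1. $m_{i-1},m_i\in C_i$ for each $i$;
2. $m_1,\dots,m_{\ell-1}$ are children of both $s$ and $t$;
3. no $C_i$ contains $s$, and if $t\ne u$, no $C_i$ contains $t$.

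The bridge is *serial* if $t=u$ and *parallel* otherwise.

A serial bridge of length one is an instrument: $s$ is randomized and $s\to u\to w$, with no arrow from $s$ to $w$. A parallel bridge of length one has two free variables, each with a randomized parent that the other lacks. Longer bridges assemble these patterns from several experiments. For fixed $s,t,u,w$, finding a bridge is a graph search. Bridges can therefore be detected in time polynomial in $|V|$ and $|\mathcal C|$.

**Theorem 2.1 (Dichotomy).** *Assume finite levels and unrestricted confounding.*

*(i) On bridge-free designs, Fit and Bound can be solved in time polynomial in $N$ and the length of the input. The polynomial does not depend on the design.*

*(ii) For every fixed design with a bridge, Fit is NP-complete, and Bound is NP-hard under Turing reductions.*

The hardness of Bound in part (ii) uses data with missing arms and a target chosen by the reduction. A particular effect can still be easy, for instance when its own trial was run. The next theorem shows that hardness does reach single-treatment effects with complete data.

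**Theorem 2.2.** *Consider the graph $A\to M\leftarrow B$, $M\to Y$ with unrestricted confounding, binary $A$ and $Y$, and finitely many levels for $B$ and $M$. Suppose that the observational table and the full factorial table on $(A,B)$ are given, and are known to come from a model. It is NP-hard to distinguish whether the sharp upper bound on $\mathbb E(Y_1-Y_0)$ equals $1/8$ or $1/4$.*

### 2.3 Sufficient structural assumptions

Two broad classes of designs are bridge-free.

First, take any graph with observational data and one experiment that randomizes everything except $Y$. A bridge cannot use the free set $V$, and $\{Y\}$ cannot link two distinct variables.

Second, suppose the parent sets of $G$ are totally ordered by inclusion. Then every list of experiments is bridge-free, because a bridge makes $\mathrm{pa}(u)$ and $\mathrm{pa}(w)$ incomparable. This covers any number of treatments that affect $Y$ without causing each other. It also covers sequential trials in which each variable may depend on the whole past. No other graph has this property: if $\mathrm{pa}(u)$ and $\mathrm{pa}(w)$ are incomparable, the free set $\{u,w\}$ gives a bridge.

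*Table 1. Examples. Adding observational data changes no row.*

| Graph | Free sets | Bridge |
|---|---|---|
| Any | $\{Y\}$ | None |
| Nested parent sets | Any | None |
| $A\to M\leftarrow B,\ M\to Y$ | $\{M,Y\}$ | Serial |
| $A\to M,\ B\to M',\ A\to Y\leftarrow B$ | $\{M,Y\}$ alone, or $\{M',Y\}$ alone | None |
| Same as the previous row | $\{M,Y\}$ and $\{M',Y\}$ | Parallel, through $Y$ |

## 3 Partial identification

### 3.1 A linear program of polynomial size

For $v\in C$, let $J_C(v)=\mathrm{pa}(v)\setminus C$ be its randomized parents. Call $C$ *layered* if:

- **(L1)** $J_C(u)\subseteq J_C(v)$ whenever $u\to v$ within $C$;
- **(L2)** the sets $J_C(v)$, $v\in C$, are totally ordered by inclusion.

For layered $C$ and $v\in C$, put $C^v=\{u\in C:J_C(u)\subseteq J_C(v)\}$. Let $\mathcal C^*$ be the smallest family that contains $\mathcal C$ and is closed under the *merge*
$$C,D\text{ layered},\quad v\in C\cap D\quad\longmapsto\quad C^v\cup D^v,$$
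where $C=D$ is allowed. A merge describes a setting with fewer interventions, about which both experiments carry information. In the graph $A\to Y\leftarrow B$, for example, the two single-treatment trials merge into the observational setting.

Lemma A.1 shows that a design is bridge-free exactly when every member of $\mathcal C^*$ is layered. Assume this, and call the members of $\mathcal C^*$ *blocks*. For a block $P$, define its *inputs* $J(P)$, its *head* $H(P)$, and two related sets:
$$J(P)=\mathrm{pa}(P)\setminus P,\qquad H(P)=\{v\in P:J(P)\subseteq\mathrm{pa}(v)\},$$
$$P^-=P\setminus H(P),\qquad \bar P=P\cup J(P).$$
The set $P^-$ is empty or is a block. Write $P\preceq Q$ if $P\subseteq Q$ and $H(P)\subseteq H(Q)$.

Introduce an unknown $r_P(x)\ge0$ for each block $P$ and each $x\in\mathcal X_{\bar P}$. Set
$$q_P(x)=\sum_{Q\succeq P}\ \sum_{z\in\mathcal X_{\bar Q}:\ z_{\bar P}=x}r_Q(z),\tag{1}$$
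and require
$$\sum_{x_{H(P)}}q_P(x)=q_{P^-}(x).\tag{2}$$
Here and below, each function reads only the coordinates on which it is defined.

**Theorem 3.1 (Complete constraints).** *Let the design be bridge-free. There is a model with $\Pr(x\text{ solves }P)=q_P(x)$ for all blocks $P$ and all $x$ if and only if (1) and (2) hold for some $r\ge0$, with $q_\emptyset=1$.*

Now fix $k$ target arms, which need not belong to the design. A *profile* $\zeta=(z^1,\dots,z^k)$ lists one configuration for each arm, agreeing with that arm's assignment. It *pins* the entries $f_v(z^i_{\mathrm{pa}(v)})=z^i_v$ for every $v$ that is free in arm $i$. Keep only the profiles whose pins do not contradict one another.

**Theorem 3.2 (Sharp bounds).** *Let the design be bridge-free. A probability vector $(\mu_\zeta)$ is the joint law of the responses in the $k$ target arms, under some model that generates the data, if and only if there are arrays $r^\zeta\ge0$ such that:*

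*(a) each $q^\zeta$, defined from $r^\zeta$ by (1), satisfies (2) with $q^\zeta_\emptyset=\mu_\zeta$;*

*(b) $q^\zeta_P(x)=0$ whenever, for some $v\in P$, the profile $\zeta$ pins $f_v(x_{\mathrm{pa}(v)})$ to a level other than $x_v$;*

*(c) $\sum_\zeta q^\zeta_C(x)=p_C(x)$ for every observed cell.*

There are fewer than $2^{|V|}\le N$ blocks, so the system has at most $N^{k+2}$ unknowns. Its feasibility with $k=0$ solves Fit. Optimizing a linear function of $\mu$ with $k=2$ solves Bound. This proves Theorem 2.1(i).

### 3.2 Closed-form bounds

For the data structure studied by Duarte (2024), the program has an explicit solution. Let $W$ be the vector of treatments, with any acyclic graph among them. Let the only other variable, $Y$, be a child of every treatment, with levels $y_0<\dots<y_L$. Let the focal treatment $A$ be binary. Define
$$R(z,T)=\Pr(Y_z\in T)-\Pr(W=z,\,Y\in T).$$

For treatment vectors with $x_A\ne a$ and $z_A=a$, write $x\rightsquigarrow z$ if every treatment other than $A$ on which they differ has a parent on which they differ. For a set $S$ of such $x$, let $S^+=\{z:x\rightsquigarrow z\text{ for some }x\in S\}$. Put
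$$\Psi_a(T)=\Pr(A=a,Y\in T)+\min_{S\subseteq\{x:\,x_A\ne a\}}\Big\{\Pr(A\ne a,W\notin S)+\sum_{z\in S^+}R(z,T)\Big\}.$$

**Theorem 3.3.** *In this setting, suppose that the observational table and the full factorial table on $W$ come from a model. The sharp upper bound on $\Pr(Y_a\in T)$ is $\Psi_a(T)$, which is computed by one maximum flow. The sharp bounds on $\mathbb E(Y_a)$ are*
$$\underline m_a=y_L-\sum_{i=1}^L(y_i-y_{i-1})\,\Psi_a(\{y<y_i\}),$$
$$\overline m_a=y_0+\sum_{i=1}^L(y_i-y_{i-1})\,\Psi_a(\{y\ge y_i\}).$$
*The sharp bounds on the ATE are $\underline m_1-\overline m_0$ and $\overline m_1-\underline m_0$.*

Suppose further that $A$ is a parent of all its descendants. Write $z=(a,b,d)$, where $d$ holds the treatments that descend from $A$ and $b$ holds the rest. Then
$$\Psi_a(T)=\Pr(A=a,Y\in T)+\sum_b\min\Big\{\Pr(A\ne a,B=b),\ \sum_dR\big((a,b,d),T\big)\Big\}.\tag{3}$$
Each term is a trimming bound of the kind used by Horowitz and Manski (1995). With one binary $B$ and no $d$, expanding the two minima gives the four nontrivial terms of Duarte's upper bound on $\Pr(Y_a=y)$.

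### 3.3 Sensitivity analysis

Theorem 3.2 describes the entire joint law of the target responses. Any linear restriction on that law can be added, and the bounds remain sharp. Examples include monotonicity of the single-treatment effect and a cap on the share of units that show an interaction across four specified arms, as in Duarte (2024). Another is a cap $\theta$ on the share of units whose other treatments respond to $A$. For a fixed number of target arms, the program keeps its polynomial size.

## 4 Numerical example

Let $A$, $B$ and $Y$ be binary. In the observational data, $A$ is a fair coin and $B$ is independent of it, with $\Pr(B=1)=0.1$. In every factorial arm and every observational cell, the survival rate is $0.8$ when $A=1$ and $0.3$ when $A=0$. The tables show no sign of confounding or interaction, and every factorial contrast of $A$ equals $0.5$. Formula (3) gives the following sharp bounds.

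| Assumption | $\mathbb E(Y_1)$ | $\mathbb E(Y_0)$ | ATE |
|---|---|---|---|
| $A$ does not cause $B$ | $[0.74,\,0.89]$ | $[0.215,\,0.365]$ | $[0.375,\,0.675]$ |
| $A$ may cause $B$ | $[0.60,\,0.90]$ | $[0.15,\,0.60]$ | $[0,\,0.75]$ |

Allowing the second treatment to react to the first is enough to make a zero effect compatible with these data.

## 5 Discussion

Under unrestricted confounding, the tractability of fitting and bounding can be read from the graph and the list of experiments before any data are collected. Bridge-free designs need no enumeration of strata. When a bridge is present, one can add arrows until it disappears, which always happens by the time the graph is complete. Theorem 3.2 then gives bounds that are valid, though possibly not sharp, for the original graph.

The results have limits. The table size $N$ is itself exponential in the number of variables. The hardness proofs use variables with many levels and tables with empty cells. I have not classified which individual effects remain easy in a bridged design with complete, valid tables. Models that assume independence between confounders are not covered.

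# Supplementary material

## A Bridges and merges

Let $C$ be layered and $v\in C$. By (L1), any parent in $C$ of a member of $C^v$ lies in $C^v$. This has two consequences.

- **(P1)** If $m\notin C^v$ is a parent of a member of $C^v$, then $m\notin C$ and $m\to v$.
- **(P2)** If $x$ solves $C^v$, then the solution of $C$ with assignment $x_{V\setminus C}$ agrees with $x$ on $C^v$ and its parents.

A failure of (L1) is exactly a serial bridge of length one, and a failure of (L2) is exactly a parallel bridge of length one.

**Lemma A.1.** *A design is bridge-free if and only if every member of $\mathcal C^*$ is layered.*

*Proof.* For the forward direction, it suffices to show that adding a merge $E=C^v\cup D^v$ to a bridge-free family creates no bridge. Suppose it creates one, and consider a step with $C_i=E$. Note that $m_{i-1}$ is a child of $s$ and $m_i$ is a child of $t$.

If both lie in $C^v$, then (P1) shows that $C$ satisfies condition 3, and we replace $E$ by $C$. The same applies to $D$.

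Otherwise we may assume $m_{i-1}\in C^v$ and $m_i\in D^v$. By (P1), $s\to v$ and $s\notin C$. Applying (P1) to $v\in D^v$ gives $s\notin D$. There are two cases.

- If $t\notin D^v$, then $t\to v$. When $t\ne u$, (P1) also gives $t\notin C\cup D$. Insert $v$ between $m_{i-1}$ and $m_i$, using $C$ and then $D$.
- If $t\in D^v$, then $t=u$ by condition 3. Replace the first $i$ steps by one step from $u$ to $m_i$, using $D$.

Each change leaves a bridge with fewer uses of $E$. Repeating gives a bridge in the original family, a contradiction.

Conversely, suppose that every member of $\mathcal C^*$ is layered and that there is a bridge. Take a shortest bridge of $\mathcal C^*$. It has $\ell\ge2$. Write $m\le_i m'$ for $J_{C_i}(m)\subseteq J_{C_i}(m')$.

We have $m_0\le_1m_1$. This follows from (L1) if $t=u$. Otherwise it follows from (L2), since $t$ is a randomized parent of $m_1$ but not of $m_0$. Likewise $m_\ell\le_\ell m_{\ell-1}$, using $s$.

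Let $i\ge1$ be least with $m_{i+1}\le_{i+1}m_i$. Then $m_{i-1}\le_i m_i$, by the previous paragraph or by minimality and (L2). So $C_i^{m_i}\cup C_{i+1}^{m_i}$ contains both $m_{i-1}$ and $m_{i+1}$, and it satisfies condition 3. Deleting $m_i$ gives a shorter bridge, a contradiction. ∎

## B Hardness results

### B.1 Proof of Theorem 2.1(ii): Fit

Fit is in NP. If a model exists, a basic solution of the program over strata gives one supported on at most $|\mathcal C|N+1$ types, with weights of polynomial length.

For hardness, we reduce from 3-colorability of a graph $F$ with at least one edge. Hiding a coloring by randomization is borrowed from zero-knowledge proofs (Goldreich et al., 1991). By Lemma A.1, some $E\in\mathcal C^*$ is not layered. Fix a topological order, and call one element of each set of levels $0$.

**Case 1: $E$ violates (L1).** Some $s\notin E$ has a child in $E$ with a child in $E\setminus\mathrm{ch}(s)$. Let $w$ be the first member of $E\setminus\mathrm{ch}(s)$ that has a parent in $E\cap\mathrm{ch}(s)$. Let $u$ be its last such parent.

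No parent of $w$ in $E$ is a child of $u$. Such a variable would contradict the choice of $u$ if it were a child of $s$, and the choice of $w$ otherwise.

*The data.* The levels of $u$ are the vertices of $F$. The levels of each child of $u$ are the three colors. The levels of $s$ are the pairs $(e,\kappa)$ of an edge and a color. All other variables are binary. Let $\Gamma(e,\kappa)$ be the set of four pairs $(i,\kappa')$ with $i\in e$ and $\kappa'\ne\kappa$.

In every arm, the free variables other than $u$ and its children equal $0$, and the free children of $u$ share one color. If $u$ is randomized, that color is uniform. If $u$ is free, the pair formed by $x_u$ and that color is uniform on $\Gamma(x_s)$. These tables have polynomial size.

*A coloring gives a model.* Permute the colors of a proper coloring uniformly at random to obtain $\sigma$. Each child of $u$ outputs $\sigma(x_u)$. At $x_s=(e,\kappa)$, the variable $u$ outputs an endpoint of $e$ chosen uniformly among those whose color is not $\kappa$. All other variables output $0$. The colors on an edge form a uniform ordered pair of distinct colors, so by symmetry this model generates the data.

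*A model gives a coloring.* Fix a type of positive probability. For each $C\in\mathcal C$, every $x$ that solves $C$ has $p_C(x)>0$ and therefore satisfies:

- (a) $x_m=0$ for each $m\in C$ other than $u$ and its children;
- (b) if $u\notin C$, all children of $u$ in $C$ have the same level;
- (c) if $u\in C$, then $(x_u,x_m)\in\Gamma(x_s)$ for each child $m$ of $u$ in $C$.

These properties pass to a merge. Let $x$ solve $C^v\cup D^v$, and use (P2) to apply them to each half. Property (a) is immediate. Let $m\in C^v$ be a child of $u$. If $u\in C^v$, then (c) holds for $m$. If not, (P1) gives $u\notin C$ and $u\to v$, so $x_m=x_v$ by (b). The same holds for $D$.

When $u$ is in neither half, this proves (b). When $u$ is in both, it proves (c). When $u$ is in exactly one half, (c) holds there. Any child of $u$ in the other half has the level of $v$, which is then a child of $u$ lying in both halves. So (c) holds for that child too.

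Hence (a) and (c) hold for $E$. Solve $E$ with $x_s=(e,\kappa)$ and every other assigned level equal to $0$. All parents of $w$ except $u$ then equal $0$. So $x_w=\sigma(x_u)$ for a function $\sigma$ that does not depend on $(e,\kappa)$. By (c), every edge has, for every $\kappa$, an endpoint whose color is not $\kappa$. Thus $\sigma$ is a proper coloring.

**Case 2: $E$ satisfies (L1) and violates (L2).** Choose $u,w\in E$ and $s,t\notin E$ with $s\in\mathrm{pa}(u)\setminus\mathrm{pa}(w)$ and $t\in\mathrm{pa}(w)\setminus\mathrm{pa}(u)$.

*The data.* Represent the color of each vertex as the sum of two *shares* in $\mathbb Z_3$. Each variable $m$ has levels $(i_m,\alpha_m,\beta_m)$, with $\alpha_m\in\mathbb Z_3^4$ and $\beta_m\in\mathbb Z_3$. The index $i_s$ names an edge, and $i_t$ names one share of one vertex. All other indices are $0$.

Let $\Gamma(i_s,i_t)$ consist of the pairs $(\alpha,\beta)$ that meet two conditions. First, $\alpha$, read as the four shares on the edge $i_s$, gives its endpoints different colors. Second, if $i_t$ names one of these shares, $\beta$ equals it.

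In every arm, the free variables have index $0$, and $(\alpha,\beta)$ is uniform on $\Gamma(i_s,i_t)$. The free children of $s$ carry $\alpha$, and the free children of $t$ carry $\beta$. All remaining components of free variables are $0$.

*A coloring gives a model.* Permute the colors at random, and split each vertex's color independently into two uniform shares. Each child of $s$ outputs the shares on edge $i_s$. Each child of $t$ outputs share $i_t$. All other components are $0$. The shares on an edge are uniform among the permitted quadruples. One share of any other vertex is uniform and independent of them. So the model generates the data.

*A model gives a coloring.* Fix a type of positive probability. For $C\in\mathcal C$, each solution of $C$ satisfies:

- (a) if $s\notin C$, the children of $s$ in $C$ have the same $\alpha$;
- (b) if $t\notin C$, the children of $t$ in $C$ have the same $\beta$;
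- (c) if $s,t\notin C$ and both have children in $C$, these common values lie in $\Gamma(i_s,i_t)$.

These properties also pass to a merge at $v$. If $s$ lies outside the merge and has a child $m$ in it, (P1) and (P2) give $s\to v$ and $\alpha_m=\alpha_v$. The same holds for $t$ and $\beta$. Under the hypothesis of (c), $v$ is therefore a child of both, and $s,t\notin C$ by (P1). Property (c) for $C$ then applies to $(\alpha_v,\beta_v)$.

So (c) holds for $E$. Solve $E$ while varying only $i_s$ and $i_t$. By (L1), the level of $u$ depends only on the assignment to $J_E(u)$, and so not on $i_t$. Likewise the level of $w$ does not depend on $i_s$. Thus $\beta_w$ assigns a value to every share. By (c), these values agree on each edge with the quadruple $\alpha_u$ for that edge. They therefore define a proper coloring. ∎

### B.2 Proof of Theorem 2.1(ii): Bound

We solve Fit with an oracle for Bound, adding one arm at a time. Suppose the arms added so far are generated by some model. Let $\mathcal T$ be the nonempty polytope of response distributions that such models give to the next arm. Its vertices are images of basic solutions of a system with polynomially many rows and a zero–one matrix. They therefore have polynomial encoding length.

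The oracle evaluates $h(g)=\max_{q\in\mathcal T}g\cdot q$. A lexicographic perturbation of $g$, of polynomial encoding length, isolates an optimal vertex. Difference quotients of $h$ at the perturbed objective then give that vertex's coordinates.

For a rational polytope with vertices of polynomial encoding length, linear optimization yields a membership test in oracle-polynomial time (Grötschel et al., 1988, Theorem 6.4.9). Test whether the next observed distribution lies in $\mathcal T$. Reject if it does not, and continue otherwise. The oracle is called only on data that come from a model. ∎

### B.3 Proof of Theorem 2.2

Take a 3-CNF formula with three distinct variables in each clause. The levels of $M$ are $0$, two flags $d,d'$, and the variables of the formula. The levels of $B$ are $b,b'$ and the clauses. Write $\sigma=f_Y$. The data are as follows.

- Observationally, $A=0$, $B$ is uniform on $\{b,b'\}$, and $(M,Y)=(0,0)$.
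- In every arm with $A=0$, $(M,Y)=(0,0)$.
- In arm $(1,b)$, $M=d$. In arm $(1,b')$, $M=d'$. In both, $\Pr(Y=1)=1/8$.
- In the arm with $A=1$ and a given clause, $(M,Y)$ equals each of its three pairs (variable, satisfying value) with probability $1/8$. It equals $(d',1)$ with probability $1/8$, and $(d,0)$ with probability $1/2$.

*The data always come from a model.* Give mass $1/8$ to units with $\sigma(d)=\sigma(d')=1$, which choose $M=d'$ in the clause arms. Give mass $7/8$ to units with $\sigma(d)=\sigma(d')=0$ and uniformly random truth values. In a clause arm, these units pick one literal uniformly. If it is true, they choose its variable with probability $6/7$. In all other cases they choose $d$. Each literal receives mass $\frac78\cdot\frac16\cdot\frac67=\frac18$. The remaining responses are set as the data dictate. This model has ATE $1/8$.

In every model that generates the data, $Y_0=0$ and $Y_1\le\max\{\sigma(d),\sigma(d')\}$. So the ATE is at most $1/4$.

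*Unsatisfiable formulas.* A unit with $\sigma(d)=1$ and $\sigma(d')=0$ must exhibit a true literal in every clause, so there are no such units. Then $Y_1\le\sigma(d')$, and the sharp upper bound is $1/8$.

*Satisfiable formulas.* Fix a satisfying assignment and one true literal in each clause. Use three classes of units.

- Mass $1/8$ has that assignment, flags $(\sigma(d),\sigma(d'))=(1,0)$ and natural $B=b$. It chooses the variable of the fixed literal.
- Mass $1/8$ has flags $(0,1)$ and natural $B=b'$. It chooses $d'$.
- Mass $3/4$ has flags $(0,0)$, random truth values and natural $B$ uniform on $\{b,b'\}$. It picks a literal uniformly. It chooses that literal's variable if the literal is true and is not the fixed one, and chooses $d$ otherwise.

The two other literals each receive mass $\frac34\cdot\frac16=\frac18$. This model generates the data and has ATE $1/4$. ∎

## C Partial identification results

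### C.1 Proof of Theorem 3.1

All blocks are layered. By (L2), $H(P)$ is nonempty, and $P^v=P$ for $v\in H(P)$. By (L1), no arrow leads from $H(P)$ to $P^-$. If $P^-$ is nonempty, it equals $P^v$ for a member $v\in P^-$ with largest $J_P(v)$. It is therefore a block, with $J(P^-)\subsetneq J(P)$.

If $P\preceq Q$, then $\bar P\subseteq\bar Q$. Moreover $J(Q)\subseteq J(P)$, because for $v\in H(P)$ these sets are $\mathrm{pa}(v)\setminus Q$ and $\mathrm{pa}(v)\setminus P$.

Fix a type. A *$P$-solution* is an $x\in\mathcal X_{\bar P}$ that solves $P$. There is exactly one for each input $x_{J(P)}$. Call it *maximal* if it does not extend to a $Q$-solution for any $Q\succ P$.

**Lemma C.1.** *Let $v\in H(P)\cap H(P')$. Then $Q=P\cup P'$ is a block, and $P,P'\preceq Q$. A $P$-solution and a $P'$-solution that agree on $\mathrm{pa}(v)$ extend to a common $Q$-solution.*

*Proof.* The set $Q$ is the merge of $P$ and $P'$ at $v$. Since $J(P)$ and $J(P')$ lie in $\mathrm{pa}(v)$,
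$$J(Q)=\mathrm{pa}(v)\setminus Q=J(P)\cap J(P').$$
Hence $H(Q)$ contains both heads.

A member of $\bar P\cap\bar P'$ outside $\mathrm{pa}(v)$ lies in $P\cap P'$, and its parents lie in $\bar P\cap\bar P'$. By induction in topological order, the two solutions agree on $\bar P\cap\bar P'$. Together they solve $Q$. ∎

It follows that each $P$-solution extends to exactly one maximal solution of a block $Q\succeq P$. Existence follows from finiteness. Two such extensions agree on $\mathrm{pa}(v)$ for $v\in H(P)$, so Lemma C.1 joins them, and maximality makes them equal.

**Necessity.** Given a model, let $r_Q(z)$ be the probability that $z$ is a maximal $Q$-solution. The uniqueness just proved gives (1). Equation (2) holds because, given the other coordinates, exactly one value of $x_{H(P)}$ satisfies the equations of the head.

**Sufficiency.** Let $r\ge0$ satisfy (1) and (2). Order the blocks by increasing $|J(P)|$, breaking ties by decreasing $|P|$. Then $P^-$, if nonempty, and every $Q\succ P$ come before $P$.

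Start from any type. We modify it at random, one block at a time, and maintain the following property: for every processed block $Q$, each $z$ is a maximal $Q$-solution with probability $r_Q(z)$. Once all blocks are processed, (1) gives the theorem.

Let $P$ be the next block. Call an input $j\in\mathcal X_{J(P)}$ *closed* if some $Q\succ P$ has a solution that agrees with $j$, and *open* otherwise. Thus $j$ is open exactly when its $P$-solution is maximal. This status depends only on the solutions of earlier blocks.

Fix $y\in\mathcal X_{\bar P\setminus H(P)}$, and let $j=y_{J(P)}$. By the maintained property and (1), $(y,h)$ is a non-maximal $P$-solution with probability $q_P(y,h)-r_P(y,h)$. Also, $y$ solves $P^-$ with probability $q_{P^-}(y)$. Subtracting and using (2),
$$\Pr(y\text{ solves }P^-\text{ and }j\text{ is open})=\sum_hr_P(y,h).\tag{4}$$

For each open $j$, let $y$ consist of $j$ and the corresponding $P^-$-solution. Draw $h$ with probability proportional to $r_P(y,h)$. By (4), this is almost surely well defined. Put $x=(y,h)$, and overwrite
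$$f_v(x_{\mathrm{pa}(v)}):=x_v\qquad\text{for }v\in H(P),$$
in topological order. Different inputs overwrite different entries, since $J(P)\subseteq\mathrm{pa}(v)$.

*No overwrite changes a solution of an earlier block.* Suppose this holds so far, and that $f_v(x_{\mathrm{pa}(v)})$ is the next entry. The current $P$-solution with input $j$ agrees with $x$ on $\mathrm{pa}(v)$. This is because the $P^-$-solution is unchanged and the earlier entries of the head have been set.

Suppose that a solution of an earlier block $P'$ uses this entry. Replacing $P'$ by $(P')^v$, which comes no later, we may assume $v\in H(P')$. By Lemma C.1, the current $P$-solution extends to a solution of $Q=P\cup P'$.

If $Q=P$, then $P'\prec P$, so $P'$ comes after $P$, which is false. Hence $Q\succ P$. Its solutions have not changed, so $j$ was closed, a contradiction. The entry is therefore unused by earlier blocks, and the claim holds.

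The earlier blocks keep their solutions, and so the same inputs are open. For each open input, the new $P$-solution is the drawn $(y,h)$. By (4), each $(y,h)$ is now a maximal $P$-solution with probability $r_P(y,h)$. ∎

### C.2 Proof of Theorem 3.2

Given a model, condition on each profile $\zeta$ of positive probability, apply Theorem 3.1, and multiply by $\mu_\zeta$. Set $r^\zeta=0$ for the other profiles. This gives (a)–(c).

Conversely, suppose (a)–(c) hold. If $\mu_\zeta=0$, then (2) and nonnegativity force $q^\zeta=0$. If $\mu_\zeta>0$, Theorem 3.1 gives a model that realizes $q^\zeta/\mu_\zeta$.

By (b), almost surely no solution of any block contradicts a pin. Overwriting the pinned entries therefore preserves all these solutions, and it makes the target responses equal to $\zeta$. The mixture of the resulting models with weights $\mu_\zeta$ generates the data by (c). ∎

### C.3 Proof of Theorem 3.3

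Given a model, define, for $x_A\ne a$,
$$\phi_a(x;z,y)=\Pr(W=x,\ W_a=z,\ Y_a=y).$$
This vanishes unless $x\rightsquigarrow z$. The units it counts have $Y_z=y$ and $W\ne z$. Hence
$$\sum_{z,y}\phi_a(x;z,y)=\Pr(W=x),\qquad\sum_x\phi_a(x;z,y)\le R(z,\{y\}).\tag{5}$$

Conversely, any two nonnegative flows $\phi_0,\phi_1$ with these properties come from one model that generates the data. Draw $(W,Y)$ from the observational law. If $W=x$ and $a=1-x_A$, draw $(z,y)$ in proportion to $\phi_a(x;\cdot,\cdot)$. Since $x\rightsquigarrow z$, treatment equations can be chosen that produce $x$ naturally and $z$ when $A$ is set to $a$. Put $Y_x=Y$ and $Y_z=y$.

For each $z$, with $a=z_A$, the units whose $Y_z$ is still unassigned have total mass
$$\sum_y\Big[R(z,\{y\})-\sum_x\phi_a(x;z,y)\Big].$$
Assign their $Y_z$ in proportion to these nonnegative summands. This reproduces the factorial table.

Now view each $x$ as a source with supply $\Pr(W=x)$, and each $(z,y)$ as a sink with capacity $R(z,\{y\})$. Join them by an arc of unlimited capacity when $x\rightsquigarrow z$. By the max-flow min-cut theorem, the largest flow into the sinks with $y\in T$ is the minimum in the definition of $\Psi_a(T)$.

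When all sinks are available, the entire supply can be routed. Send $x$ to the vector $z$ that differs from it only in $A$. Its sinks have total capacity $1-\Pr(W=z)\ge\Pr(W=x)$.

Given a nested sequence of outcome sets, open their sinks in that order, and then open all remaining sinks. Augment to a maximum flow at each stage. Augmenting paths never reduce the flow into a sink. The final flow therefore satisfies (5) and is maximal for every set in the sequence.

Units with natural $A=a$ contribute $\Pr(A=a,Y\in T)$, so $\Psi_a(T)$ is sharp. Taking the upper sets of outcome levels attains $\overline m_a$, and taking the lower sets attains $\underline m_a$. Since $\phi_0$ and $\phi_1$ can be chosen separately, both bounds on the ATE are attained. ∎
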